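# Thresholds for the Proportionality of the Least Core of Random Weighted Voting Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when the least core of a random weighted voting game is proportional to the voting weights. The $n$ weights are independent and uniform on $\{1,\dots,U\}$ with $U\ge2$, and a coalition wins if it holds more than a fixed fraction $\theta\in(0,1)$ of the total weight. All our results hold with probability tending to one as $n\to\infty$.

For simple majority there is a sharp threshold $U^*=\sqrt{3/(2\pi)}\,2^n/n^{3/2}$. The normalized weight vector is the only vector in the least core if $U\le(1-\varepsilon)U^*$, and it is outside the least core if $U\ge(1+\varepsilon)U^*$. For every other $\theta$, the threshold is $U^*=e^{H(\theta)n}/n^2$ up to constant factors, where $H$ is the entropy function. Above the threshold, every vector in the least core, including the nucleolus, is at distance $e^{-H(\theta)n+O(\log n)}$ from the normalized weights.

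## 1 Introduction

A weighted voting game describes a committee whose members cast different numbers of votes. A basic question is whether the power of a member is proportional to that number. We study this question for the *least core* of Maschler, Peleg, and Shapley [11], and for the *nucleolus*, which is a point of the least core.

Elkind et al. [6] proved that these solutions are hard to compute, and gave a pseudo polynomial time algorithm for the least core. Pashkovich [14] gave one for the nucleolus. Tanaka and Matsui [17] found a pseudo polynomial size LP formulation of the least core and used it to test proportionality. They drew weights uniformly from $\{1,\dots,20\}$ and took quotas between one quarter and three quarters of the total weight. The computed vector was *exactly* proportional to the weights in 2% of the games with 8 players, in 70% of those with 12 players, and in all of those with 18 players.

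Known theorems do not explain this. Peleg [15] proved proportionality for constant-sum games with homogeneous weights. Kurz, Napel, and Nohn [8] bounded the $\ell_1$-distance between the nucleolus and the normalized weights, and their bound is of order $1/n$ for random weights. They also gave a sufficient condition for equality. It requires every weight that occurs to be shared by more than $4w_{\max}^2$ players, where $w_{\max}$ is the largest weight.

In this paper, we show that the experiment reflects a phase transition. For independent uniform weights in $\{1,\dots,U\}$ and a fixed relative quota, a number of players *logarithmic* in $U$ suffices for exact proportionality. We find the critical value of $U$ up to a constant factor, which locates the critical number of players up to an additive constant. For simple majority we find the critical value of $U$ up to a factor $1+o(1)$. In the same model, we replace the distance bound $O(1/n)$ by an exponentially small bound whose exponent is optimal.

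The closest probabilistic work is that of Borgs, Chayes, and Pittel [5] on number partitioning. They showed that perfect partitions cease to exist when $U$ passes the order $2^n/\sqrt n$. Our problem depends on the convex hull of linearly many solutions of a subset sum equation, and its threshold is different.

## 2 Notations and Definitions

Let $N=\{1,\dots,n\}$ be the set of players, and write $x(S)=\sum_{i\in S}x_i$. Fix $\theta\in(0,1)$ and let $U=U(n)\ge2$ be an integer. The weights $w_1,\dots,w_n$ are independent and uniform on $\{1,\dots,U\}$. Put $W=w(N)$ and $q=\lfloor\theta W\rfloor+1$. A coalition $S$ is *winning* if $w(S)\ge q$. The *least core* consists of the vectors $x$ in the optimal solutions of

$$
\text{P:}\qquad \max\ t\quad\text{s.t.}\quad x(S)\ge t\ \ (S\text{ winning}),\qquad x(N)=1,\qquad x\ge0 .
$$

The *least core value* is one minus the optimal value of P. Define

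$$
H=-\theta\ln\theta-(1-\theta)\ln(1-\theta),\qquad
U^*=\begin{cases}\sqrt{3/(2\pi)}\;2^n/n^{3/2}&(\theta=1/2),\\ e^{Hn}/n^2&(\theta\ne1/2).\end{cases}
$$

For a coalition $S$ with indicator vector $\mathbf 1_S$, let

$$a_S=\mathbf 1_S-\theta\mathbf 1,\qquad z_S=|S|-\theta n,\qquad h_S=w(S)-q .$$

Then $a_S\cdot\mathbf 1=z_S$ and $a_S\cdot w=h_S+f$, where $f=q-\theta W\in(0,1]$. For a family $J$ of coalitions, $A_J$ is the matrix with rows $a_S$ $(S\in J)$.

Let $P_\theta$ be the law of a coalition that contains each player independently with probability $\theta$. With $\beta=\ln(\theta/(1-\theta))$, we have $P_\theta(S)=e^{-Hn+\beta z_S}$. Put $\sigma^2=\theta(1-\theta)$.

The Euclidean and operator norms are denoted by $\|\cdot\|$. Positive constants $c,C$ may change from line to line. They may depend on fixed parameters, but not on $n$ or $U$. Constants $c_\theta,C_\theta$ depend only on $\theta$. We write *w.h.p.* for "with probability $1-o(1)$" and *w.e.p.* for "with probability at least $1-e^{-cn}$". Throughout, $n$ is large.

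## 3 Thresholds

**Theorem 1.** *For each fixed $\theta\in(0,1)$ there are $c,C>0$ such that the following hold w.h.p., for any sequence $U\ge2$.*

1. *If $U\le cU^*$, the least core is $\{w/W\}$ and its value is $1-q/W$.*
2. *Every $x$ in the least core satisfies $\|x-w/W\|_1\le C/U^*$.*
3. *If $U\ge CU^*$, every $x$ in the least core satisfies $\|x-w/W\|_1\ge c/(nU^*)$.*

**Theorem 2.** *Let $\theta=1/2$ and fix $\varepsilon\in(0,1)$. The following hold w.h.p.*

1. *If $2\le U\le(1-\varepsilon)U^*$, the least core is $\{w/W\}$ and its value is $1-q/W$.*
2. *If $U\ge(1+\varepsilon)U^*$, every $x$ in the least core satisfies $\|x-w/W\|_1\ge1/(8nU^*)$.*

W.h.p. no single player is winning, and then the nucleolus belongs to the least core. Hence the statements about vectors apply to the nucleolus.

The constant in Theorem 2 has the following origin. By duality, $w/W$ is optimal for P if and only if some probability distribution on the lightest winning coalitions covers all players equally. For $\theta=1/2$ and $U=U^*$, about $2n$ coalitions have weight $q$. By Wendel's theorem [19], $2n$ is the threshold for independent symmetric points in general position in $\mathbb R^n$ to surround the origin.

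Our coalitions are far from independent, since any $n$ of them with linearly independent indicator vectors determine $w/W$. We prove instead that polynomials of small linear degree cannot distinguish them from independent samples. We then express the required convex geometry through such polynomials.

For $\theta\neq1/2$, an equal cover needs coalitions of size at least about $\theta n$ and coalitions of size at most about $\theta n$. The rarer kind numbers $e^{Hn+o(n)}$, which explains the exponent in Theorem 1.

## 4 Coalitions near the Quota

Fix a sufficiently small $\alpha\in(0,H/2)$, depending on $\theta$ and, for Theorem 2, on $\varepsilon$. Unless stated otherwise, we assume $U\ge e^{\alpha n}$. Let $\kappa$ range over a fixed compact subinterval of $(0,\infty)$, and put

$$\tau=\kappa U/U^*,\qquad \ell=2Ue^{-\alpha n}.$$

We define two random families. Given $w$, each family includes every coalition $S\ne\emptyset,N$ independently with probability $\tau g(h_S)$.

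* For $X=X(\kappa,L)$, the function $g$ is the uniform distribution on $\{0,\dots,L-1\}$. Here $L$ is an integer with $\tau\le L\le\ell$.
* For $Y=Y(\kappa)$, we take $g(h)=\Lambda^{-1}\max\{0,1-|h+f|/\Lambda\}$, where $\Lambda=\lceil Ue^{-\alpha n}\rceil$.

In both cases $g$ is a probability distribution on $\mathbb Z\cap[-\ell,\ell]$ that depends on $w$ only through $W$. The family $X$ carries the information about the game. The family $Y$ is a sparse sample from a much wider window, with inclusion probabilities at most $e^{-Hn/3}$.

### 4.1 Regular families

Let $B_J$ be the matrix with rows $\mathbf 1$ and $\mathbf 1_S$ $(S\in J)$. Put $R=\exp(n^{2/3})$. We call $J$ *regular* if:

* **(R1)** $B_J$ has an integer right inverse with entries of absolute value at most $R$;
* **(R2)** the only 0-1 vectors in the row space of $B_J$ are $0$, $\mathbf 1$, $\mathbf 1_S$ and $\mathbf 1-\mathbf 1_S$ $(S\in J)$;
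* **(R3)** the eigenvalues of $A_JA_J^\top$ lie in $[\sigma^2n/2,\,2\sigma^2n]$.

Subfamilies of regular families are regular. We call $J$ *regular on* $T\subseteq N$ if these conditions hold for the columns in $T$, with $|T|$ replacing $n$ in (R3). A family that is regular on both $T$ and $N\setminus T$ is regular.

**Lemma 1.** *There are $c_0>0$ and $\delta_0\in(0,\sigma^2/4)$, depending only on $\theta$, with the following property. If $|T|\ge n/3$ and $k\le\delta_0n$, then $k$ independent samples from $P_\theta$ are regular on $T$ with probability at least $1-e^{-c_0n}$.*

The proof is in Appendix A. Put $\gamma=C_\theta\tau/(U\sqrt n)$ with $C_\theta$ large enough.

**Lemma 2.** *Let $J$ be regular with $k=|J|\le\delta_0n$, and let $Z\in\{X,Y\}$.*

1. *$\Pr(J\subseteq Z)\le C_\theta\gamma^k$.*
2. *$|\Pr(J\subseteq X)-\Pr(J\subseteq Y)|\le e^{-\alpha n/2}\gamma^k$.*
3. *If $\mathbf 1_S$ is outside the row space of $B_J$, then $\Pr(J\cup\{S\}\subseteq Z)\le e^{o(n)}\gamma^{k+1}$.*

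*Proof.* Write $J=\{S_1,\dots,S_k\}$. Let $\hat D$ be the inverse in (R1), and let $D$ consist of its last $k$ columns. Extend the definitions of $W,q,h_S$ to all $w\in\mathbb Z^n$, and put

$$\Omega=\{w\in\mathbb Z^n: h_{S_1}=\dots=h_{S_k}=0\}.$$

For $h\in\mathbb Z^k$, adding $Dh$ to $w$ preserves $W$ and adds $h_j$ to $h_{S_j}$. Thus every integer vector is uniquely of the form $w^\circ+Dh$ with $w^\circ\in\Omega$.

Let $Q$ be a box with one side of length $s$ and all other sides of length at most $(1+3/n)U$. We claim that

$$|\Omega\cap Q|\le C_\theta(s+3n^2R)\,U^{n-1}(\gamma/\tau)^k. \tag{1}$$

The unit cubes $w^\circ+Dh+[0,1)^n$, with $w^\circ\in\Omega\cap Q$ and $\|h\|_\infty\le n$, are disjoint. They lie in a box with one side $s+3n^2R$ and other sides $U'=(1+4/n)U$. Their points $x$ satisfy $\|A_Jx\|_\infty\le3n$.

Fix the exceptional coordinate, and delete its column from $A_J$ to get $A'$. By (R3) and $k\le\sigma^2n/4$, we have $\det(A'A'^\top)\ge(\sigma^2n/4)^k$. Ball [2] proved that sections of codimension $k$ of a unit cube have volume at most $2^{k/2}$. Therefore

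$$(2n+1)^k|\Omega\cap Q|\le(s+3n^2R)\,(6n)^k\,2^{k/2}\,U'^{\,n-1-k}(\sigma^2n/4)^{-k/2},$$

which gives (1).

Put $Q(b)=[1-b,U+b]^n$. We have

$$\Pr(J\subseteq Z)=\tau^kU^{-n}\sum_{w^\circ\in\Omega}\ \sum_{h\in\mathbb Z^k}\mathbf 1[w^\circ+Dh\in Q(0)]\prod_jg(h_j).$$

Take $b=nR\ell$. The inner sum lies in $[0,1]$. It equals $1$ on $Q(-b)$ and vanishes outside $Q(b)$. The set $Q(b)\setminus Q(-b)$ is covered by $2n$ boxes with one side of length $2b$. So (1) gives statements 1 and 2.

For statement 3, the columns of $I-\hat DB_J$ span $\ker B_J$. One of them, $d$, has $d(S)\ne0$ and $\|d\|_\infty\le2nR$. Along a line $w+\mathbb Zd$, the values $W$ and $h_{S_j}$ are constant, while the values $g(h_S)$ sum to at most $1$. A line that meets $Q(0)$ has at least $U/(2n^2R)$ points in $Q(U/n)$. Hence the probability is at most

$$\tau^{k+1}U^{-n}\,(2n^2R/U)\,|\Omega\cap Q(U/n+b)|,$$

and (1) applies again. ∎

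Put $\omega_S=1+|z_S|$ if $\theta\ne1/2$, and $\omega_S=1$ if $\theta=1/2$. The *load* of $J$ is $\sum_{S\in J}\omega_S^2$.

**Lemma 3.**

1. *For every $\eta>0$ and all small enough $\delta>0$, the sum of $(2\gamma)^{|J|}$ over families of load at most $\delta n$ is at most $e^{\eta n}$. The irregular families contribute at most $2e^{(\eta-c_0)n}$.*
2. *There is $\delta_1>0$, depending only on $\theta$ and an upper bound on $\kappa$, with the following property. For $Z\in\{X,Y\}$, let $\mathcal E(Z)$ be the event that all subfamilies of $Z$ of load at most $\delta_1n$ are regular. Then*
$$\sum_{J\text{ regular, of load}\le\delta_1n}\Pr(J\subseteq Z,\ \mathcal E(Z)\text{ fails})\le e^{-cn}.$$
*In particular, $\mathcal E(Z)$ holds w.e.p.*

*Proof.* For $\lambda>0$, bound the indicator of the load constraint by $e^{\lambda\delta n}\prod_{S\in J}e^{-\lambda\omega_S^2}$.

If $\theta=1/2$, then $\gamma\le C_\theta\kappa nP_\theta(S)$. The first sum is therefore at most $\exp(\lambda\delta n+C_\theta\kappa ne^{-\lambda})$. For irregular families, Lemma 1 gives an extra factor $e^{-c_0n}$.

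If $\theta\ne1/2$, then $\gamma\le C_\theta\kappa n^{3/2}e^{-\beta z_S}P_\theta(S)$. The probability that $k$ samples have prescribed sizes is at most $(C_\theta/\sqrt n)^k$, even after conditioning on half of the columns. An irregular family is irregular on one of the two halves. So the first sum is at most

$$\exp\Big(\lambda\delta n+C_\theta\kappa n\sum_{z\in\mathbb Z-\theta n}e^{-\beta z-\lambda(1+|z|)^2}\Big),$$

and irregular families have an extra factor $2e^{-c_0n}$. In both cases, choose $\lambda$ large and then $\delta$ small. This proves statement 1.

For statement 2, add the members of an irregular subfamily of $Z$ to $J$ one at a time. We reach a regular $J'\supseteq J$ and a coalition $S$ such that $J'\cup\{S\}\subseteq Z$ is irregular and has load at most $2\delta_1n$. Each pair $(J',S)$ arises from at most $2^{|J'|}$ families $J$.

The pairs with $\mathbf 1_S$ outside the row space of $B_{J'}$ contribute at most $e^{(\eta-c_0+o(1))n}$, by Lemma 2(3) and statement 1. For the other pairs, (R2) shows that $S$ is the complement of a member of $J'$. The load bound excludes this if $\theta\ne1/2$. If $\theta=1/2$, it cannot occur in $X$, and in $Y$ these pairs contribute at most $Cne^{-Hn/3}e^{\eta n}$. Take $\eta$ small. ∎

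The next lemma is a standard argument from weighted compressed sensing [16].

**Lemma 4.** *Let $\kappa\le1$. On $\mathcal E(X)$, every $u\in\mathbb R^X$ satisfies*

$$\sqrt n\,\|u\|\le C_\theta\big(\|A_X^\top u\|+\|u\|_\omega\big),\qquad\text{where }\ \|u\|_\omega=\sum_S\omega_S|u_S|.$$

*Proof.* Sort the coalitions with $\omega_S^2\le\delta_1n/2$ by decreasing $|u_S|/\omega_S$. Cut the list into blocks $J_0,J_1,\dots$ of load between $\delta_1n/2$ and $\delta_1n$, the last block possibly being lighter. For $i\ge1$,

$$\|u_{J_i}\|\le\sqrt{\delta_1n}\,\max_{S\in J_i}\frac{|u_S|}{\omega_S}\le\frac{2\|u_{J_{i-1}}\|_\omega}{\sqrt{\delta_1n}}.$$

Each remaining coalition satisfies $|u_S|\le\omega_S|u_S|\sqrt{2/(\delta_1n)}$ and $\|a_S\|\le\sqrt n$. By (R3), the vector $u'=u-u_{J_0}$ thus has $\sqrt n\|u'\|+\|A_X^\top u'\|\le C_\theta\|u\|_\omega$. Apply the lower bound in (R3) to $u_{J_0}$. ∎

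### 4.2 Comparison of polynomials

If $\theta\ne1/2$, a *layer* is a nonempty family $\mathcal A=\{S:z_S=z\}$ with $|z|\le3$, and we put $V=\{\mathbf 1,w\}^\perp$. If $\theta=1/2$, the only layer consists of all $S\ne\emptyset,N$, and $V=w^\perp$.

A function $F$ of subfamilies $Z\subseteq\mathcal A$ has *degree* at most $k$ if it is a polynomial of degree at most $k$ in the indicators $\mathbf 1[S\in Z]$. Its coefficients must not depend on $w$.

**Lemma 5.** *Let $\mathcal G$ be an event, on the probability space of $Y$, that holds w.e.p. For all small enough $\delta>0$ the following holds. If $F\ge0$ has degree at most $\delta n$, and $F(J)\le e^{\delta n}$ for all regular $J\subseteq\mathcal A$ with $|J|\le\delta n$, then*

$$\mathbb E\big[F(X\cap\mathcal A)\mathbf 1_{\mathcal E(X)}\big]\le\mathbb E\big[F(Y\cap\mathcal A)\mathbf 1_{\mathcal G}\big]+o(1).$$

*Proof.* Write $F(Z)=\sum_{J\subseteq Z,\,|J|\le\delta n}F_J$. Möbius inversion gives $|F_J|\le e^{2\delta n}$ for regular $J$. Since $\omega_S\le4$ on a layer, only regular $J$ contribute on $\mathcal E$. By Lemmas 2(2) and 3, the expectations of $F\mathbf 1_{\mathcal E}$ for $X$ and $Y$ differ by at most

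$$e^{2\delta n}\big(e^{(\eta-\alpha/2)n}+2e^{-cn}\big).$$

This is $o(1)$ for small $\eta$ and $\delta$.

Expanding the square and using Lemma 2(1) gives $\mathbb E[F(Y\cap\mathcal A)^2\mathbf 1_{\mathcal E(Y)}]\le Ce^{4\delta n}3^{2\delta n}e^{\eta n}$. By the Cauchy–Schwarz inequality, $\mathcal E(Y)\setminus\mathcal G$ contributes $o(1)$ when $\eta$ and $\delta$ are small. ∎

### 4.3 Geometry of the two families

Given $w$ and a layer $\mathcal A$, choose $S\in\mathcal A$ with probability proportional to $g(h_S)$, where $g$ is the function defining $Y$. Let $\nu$ be the law of $a_S$. If $2\le U<e^{\alpha n}$, define $\nu$ in the same way with $g(h)=\mathbf 1[h=0]$.

**Lemma 6.** *There is a set of* typical *weight vectors, containing $w$ w.e.p., on which $W\ge nU/3$ and $\|s\mathbf 1+tw\|^2\ge cn(s^2+U^2t^2)$ for all real $s,t$. For typical $w$, the law $\nu$ is well defined and the following hold uniformly. Statements 2 and 3 hold for all $U\ge2$.*

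1. *The mean $\lambda=\mathbb E[\,|Y\cap\mathcal A|\mid w]$ lies in $[c_\theta\kappa n,C_\theta\kappa n]$. If $\theta=1/2$, then $\lambda=(2+o(1))\kappa n\cdot U\sqrt{n/3}/\|w\|$.*
2. *$\mathbb E_\nu e^{x\cdot a}\le C_\theta e^{C_\theta\|x\|^2}$ for all $x\in\mathbb R^n$.*
3. *For bounded $x\in V$, $\mathbb E_\nu e^{\mathrm ix\cdot a}=\mathbb E_{P_\theta}e^{\mathrm ix\cdot a}+o(1)$. Moreover $\|\mathbb E_\nu a\|=o(1)$, and $\mathbb E_\nu(x\cdot a)^2=\sigma^2+o(1)$ for unit $x\in V$.*
4. *Let $\theta=1/2$, fix $\rho>0$, and let $\alpha$ be small in terms of $\rho$. Under $\nu$, the law of the first $\lceil(1-\rho)n\rceil$ coordinates is at most $C$ times the uniform law.*

**Lemma 7.** *Let $w$ be typical, and let $A$ have $m=\Theta(n)$ independent rows with law $\nu$. Fix $\varepsilon\in(0,1)$. The following hold w.e.p.*

1. *$\|A\|\le C\sqrt n$ and $\|A^\top\mathbf 1\|\le C_\theta\sqrt{mn}$.*
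2. *Suppose $m\ge(1+\varepsilon)n$. For some constant $\eta_0>0$, every matrix $A'$ obtained by deleting at most $\eta_0n$ rows satisfies $\|A'x-t\mathbf 1\|\ge c\sqrt n$ for all unit $x\in V$ and all real $t$.*
3. *Suppose $\theta=1/2$ and $\alpha$ is small in terms of $\varepsilon$. Then $\|A^\top u\|\ge c\sqrt n\|u\|$ for all $u$ with at most $(1-\varepsilon)n$ nonzero entries.*

These lemmas are proved in Appendices B and C. We note an elementary consequence of bounds like Lemma 7(2). Suppose a vector $y$ keeps norm at least $c\sqrt n$ after its $r$ largest entries in absolute value are deleted. The remaining entries are at most $\|y\|_1/r$, so

$$\|y\|_1\ge c\sqrt{rn}. \tag{2}$$

The inclusion probabilities of $Y$ are exponentially small. Given a typical $w$, we can therefore couple $Y\cap\mathcal A$ so that w.e.p. it consists of $m$ independent samples from $\nu$, where $m$ is Poisson with mean $\lambda$. We use this coupling from now on.

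Choose $\kappa_0=\kappa_0(\theta)$ so that $m\ge3n/2$ w.e.p. whenever $\kappa\ge\kappa_0$. For $\theta=1/2$ we can take $\kappa_0=1$.

**Lemma 8.** *Let $A=A_{X\cap\mathcal A}$. The following hold w.h.p.*

1. *$c_\theta\kappa n\le|X\cap\mathcal A|\le C_\theta\kappa n$ and $\|A^\top\mathbf 1\|\le C_\theta\sqrt\kappa\,n$.*
2. *If $\kappa\ge\kappa_0$, then $\|Ax\|_1\ge cn$ for all unit $x\in V$.*

*Proof.* The bounds in statement 1 hold for $Y$ w.e.p. Each says that a polynomial of degree at most two, namely $|Z|$ or $\|A_Z^\top\mathbf 1\|^2$, lies in an interval. Enlarge the interval slightly, map it affinely onto $[-1,1]$, and raise the resulting polynomial to the power $2\lceil\ln n\rceil$. Lemma 5 and Markov's inequality give statement 1.

For statement 2, put $d=\dim V^\perp\in\{1,2\}$ and

$$M_Z=\frac1{2Kn^2}\sum_{S,T\in Z}(a_S-a_T)(a_S-a_T)^\top,\qquad\text{so that}\quad x^\top M_Zx=\frac{|Z|}{Kn^2}\min_t\|A_Zx-t\mathbf 1\|^2 .$$

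Choose the constant $K$ so that $\|M_Z\|\le1$ for regular $Z$ and, w.e.p., for all $Z\subseteq Y\cap\mathcal A$.

Let $w$ be typical, and let $Z$ be a subfamily of $X\cap\mathcal A$ or $Y\cap\mathcal A$ of size $O(n)$. For a unit vector $b\in V^\perp$ and $S,T\in Z$, we have $|(a_S-a_T)\cdot b|\le C\ell/U$. Hence

$$b^\top M_Zb=O(e^{-2\alpha n}). \tag{3}$$

Let $\mathcal G$ be the event that $w$ is typical, the coupling succeeds, $3n/2\le m\le Cn$, and Lemma 7(1) and (2) hold. Take $\delta\le\alpha$ as in Lemma 5. Put $k=\lfloor\delta n/10\rfloor$ and $r=\lfloor\eta n\rfloor$, with $\eta\le\min\{\eta_0,\delta/10\}$.

On $\mathcal G$, let $Z$ be obtained by deleting $r$ members of $Y\cap\mathcal A$. Then $M_Z$ has $d$ eigenvalues of size $O(e^{-2\alpha n})$. Its other eigenvalues lie in $[c_1,1]$ for a constant $c_1>0$. Define

$$F(Z)=e^{2c_1k}\sum_{J\subseteq Z,\ |J|=r}\Big(\operatorname{tr}\big[(I-M_{Z\setminus J})^{2k}\big]-d\Big)^2 .$$

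This polynomial has degree at most $r+8k\le\delta n$. On regular families of size at most $\delta n$, it is at most $e^{2k}2^{\delta n}(n+2)^2\le e^{\delta n}$. On $\mathcal G$ we have $F(Y\cap\mathcal A)\le4n^2\binom mre^{-2c_1k}$, which is $o(1)$ if $\eta$ is small.

By Lemma 5, $F(X\cap\mathcal A)\le1$ w.h.p. Now let $Z$ be obtained by deleting any $r$ members of $X\cap\mathcal A$. By (3), the $d$ smallest eigenvalues of $M_Z$ contribute at least $d-e^{-\alpha n}$ to the trace. Every other eigenvalue $\mu$ thus satisfies $(1-\mu)^{2k}\le2e^{-c_1k}$, and so $\mu\ge c$. Together with (3), this gives $x^\top M_Zx\ge c/2$ for unit $x\in V$. Hence $\|A_Zx\|\ge c'\sqrt n$, and (2) completes the proof. ∎

## 5 General Quotas

In this section we prove Theorem 1, except for statement 3 with $\theta=1/2$, which follows from Theorem 2.

### 5.1 Proportionality and the upper bound

Consider the following condition, for an integer $L\ge1$ and a real $r>0$:

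$$\text{for each layer }\mathcal A\text{ and unit }v\in V,\text{ some }S\in\mathcal A\text{ has }0\le h_S<L\text{ and }v\cdot a_S\le-r. \tag{4}$$

We first show that (4) holds w.h.p. with a constant $r$.

If $U<e^{\alpha n}$, take $L=1$. By Lemma 6, the variable $v\cdot a$ has mean $o(1)$, variance $\sigma^2+o(1)$ and bounded fourth moment under $\nu$. This gives (4).

If $U\ge e^{\alpha n}$, take $\kappa=j\kappa_0$ for a large fixed integer $j$, and $L=\lceil\tau\rceil$. Color the members of $X$ independently and uniformly with $j$ colors. Each color class is a copy of $X(\kappa_0,L)$. Put $A=A_{X\cap\mathcal A}$. Lemma 8 gives, with constants independent of $j$,

$$\|Av\|_1\ge cjn,\qquad|\mathbf 1\cdot Av|\le C\sqrt j\,n,\qquad|X\cap\mathcal A|\le Cjn .$$

For large $j$, the negative entries of $Av$ sum to at most $-cjn/4$. This gives (4).

In both cases $nL\le W$ for typical $w$. Let $x$ be in the least core, and put $y=Wx-w$. Then $y(N)=0$. The optimal value of P is at least $q/W$, so

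$$y\cdot a_S=y(S)\ge-(L-1)\qquad\text{whenever }0\le h_S<L .$$

If $\theta\ne1/2$, write $y=t(\mathbf 1-nw/W)+v$ with $v\in V$. For the coalitions above,

$$y\cdot a_S=t\,(z_S-n\,a_S\cdot w/W)+v\cdot a_S,\qquad 0<n\,a_S\cdot w/W\le1 .$$

Apply (4) to a layer with $2\le|z|\le3$ and $tz\le0$. We obtain $|t|+r\|v\|\le L-1$.

If $\theta=1/2$, write $y=v-v(N)w/W$ with $v\in V$. Then (4) gives

$$(r-\sqrt n\,L/W)\,\|v\|\le L-1. \tag{5}$$

In either case $\|y\|_1\le Cn(L-1)$.

If $U\le U^*/\kappa$, then $L=1$ and so $x=w/W$. By (4), some coalition has weight $q$, so the least core value is $1-q/W$. In general, $L-1\le\kappa U/U^*$ and $W\ge nU/3$ give $\|x-w/W\|_1\le C/U^*$. This proves statements 1 and 2.

### 5.2 The lower bound

We begin with a reduction that is valid for every $\theta$. Fix $\kappa_1\in(0,1)$ and suppose $U\ge U^*/\kappa_1$. Take $L=\tau=\lfloor\kappa_1U/U^*\rfloor$, so that $\kappa\in[\kappa_1/2,\kappa_1]$. For typical $w$, the family $X$ consists of all coalitions with $0\le h_S<L$.

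We claim that w.h.p. the following implication holds. If some $x$ in the least core has $\|x-w/W\|_1\le\kappa_1/(4nU^*)$, then

$$\text{there is a probability vector }u\in\mathbb R^X\text{ with }\|A_X^\top u\|\le e^{-cn}. \tag{6}$$

The hypothesis gives $\|Wx-w\|_1\le L/2$. W.h.p. all weights exceed $L/2$, so $x>0$. Apply Lemma 8(1) with $\lceil L/2\rceil$ in place of both $L$ and $\tau$. It shows that w.h.p. some winning coalition $T$ has $h_T\le(L-1)/2$. Hence every winning coalition that minimizes $x(S)$ belongs to $X$, and the optimal value $t$ of P satisfies $|t-\theta|\le2L/W$.

Complementary slackness gives a probability vector $u$ on these coalitions with $\sum_Su_S\mathbf 1_S=t\mathbf 1$. Thus $A_X^\top u=(t-\theta)\mathbf 1$, which proves the claim.

Now let $\theta\ne1/2$. It remains to exclude (6) for small $\kappa_1$. Let $s$ be the sign of $\beta$, and put $\mathcal R=\{S\in X:sz_S>-1\}$. We show that w.h.p.

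$$\sum_{S\in\mathcal R}\omega_S^2\le C_\theta\kappa n. \tag{7}$$

The number of coalitions with $z_S=z$, multiplied by $\gamma$, is at most $\mu_z=C_\theta\kappa ne^{-\beta z}$. Let $m_z$ be the number of members of $X$ with $z_S=z$. For bounded $z$ and fixed $k$, Lemma 2(1) bounds the $k$th factorial moment of $m_z$ on $\mathcal E(X)$ by $C_\theta\mu_z^k$. Since $k$ is arbitrary, $m_z\le2\mu_z$ w.h.p.

A singleton $\{S\}$ is regular when $|z_S|\le c_\theta n$. Use Lemma 2(1) for these singletons, and Lemma 2(3) with $J=\emptyset$ for the others. For fixed $z_0$, the expected contribution to (7) of the coalitions with $sz_S>z_0$ is at most

$$C_\theta\sum_{sz>z_0}(1+|z|)^2\mu_z+o(1).$$

The series converges geometrically. Markov's inequality with $z_0$ arbitrarily large proves (7).

Suppose that $u$ satisfies (6). Then $\sum_Su_Sz_S=\mathbf 1\cdot A_X^\top u=o(1)$ and $\|u\|_\omega\ge1$. Every $S\in X$ satisfies $\omega_S\le-2sz_S+3\omega_S\mathbf 1[S\in\mathcal R]$. By the Cauchy–Schwarz inequality, (7) and Lemma 4,

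$$\|u\|_\omega\le o(1)+3\|u\|\sqrt{C_\theta\kappa n}\le o(1)+C_\theta\sqrt\kappa\,\|u\|_\omega .$$

This is impossible when $\kappa_1$ is small. Statement 3 follows. ∎

## 6 Simple Majority

Let $\theta=1/2$ and fix $\varepsilon\in(0,1)$. We call $\kappa\ge1+\varepsilon$ the *dense case* and $\kappa\le1-\varepsilon$ the *sparse case*. By Lemma 6(1), $m=|Y|=(2\kappa+o(1))n$ w.h.p.

Put $G_Z=A_ZA_Z^\top/(C_1n)$, where the constant $C_1$ is chosen so that $\|G_Y\|\le1$ w.e.p. We first prove a version of Wendel's theorem with a margin for $Y$. We then carry it over to $X$.

**Lemma 9.** *For every $\eta>0$ there are constants $M$ and $k$ such that w.h.p. some $v\in[1,M]^Y$ satisfies $v^\top p(G_Y)v\le\eta n$. Here $p(t)=t$ in the dense case and $p(t)=(1-t)^{2k}$ in the sparse case.*

*Proof.* Condition on $w$ and $m$, and let $A$ be the matrix of the $m$ independent samples. Let $\Pi$ be the orthogonal projection onto $V$, so that $\|A-A\Pi\|=o(1)$. For a large constant $M_0$, define the convex set

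$$
\mathcal K=[-M_0,M_0]^m\cap\begin{cases}\ker(\Pi A^\top)&\text{(dense case)},\\ \{Ax:\|x\|\le M_0\}&\text{(sparse case)}.\end{cases}
$$

Call a set $I$ of rows *free* if every vector in $[-1,1]^I$ extends to a member of $\mathcal K$. Put $\rho=\varepsilon/10$.

*Step 1: each fixed $I$ with $|I|\le(1/2+\rho)m$ is free w.e.p.*

In the dense case, $I^c$ has at least $(1+\varepsilon/2)n$ rows. Lemma 7(2) and (2) give $\|A_{I^c}x\|_1\ge cn\|x\|$ on $V$. By duality, $\Pi A_{I^c}^\top[-1,1]^{I^c}$ contains the ball of radius $cn$ in $V$. Since $\|A_I^\top s\|\le Cn$ for $s\in[-1,1]^I$, the set $I$ is free.

In the sparse case, take any $u\in\mathbb R^m$. Let $u'$ retain the entries in $I$ and the $\lceil\rho n\rceil$ largest entries, in absolute value, outside $I$. Then $\|u-u'\|\le\|u_{I^c}\|_1/\sqrt{\rho n}$. The vector $u'$ has at most $(1-\varepsilon/2)n$ nonzero entries, so Lemma 7 gives

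$$\|u_I\|_1\le\sqrt n\,\|u'\|\le M_0\big(\|A^\top u\|+\|u_{I^c}\|_1\big).$$

By the separation theorem, $I$ is free.

*Step 2: counting orthants.* For a convex set $\mathcal C\subseteq\mathbb R^j$, the number of closed orthants that meet $\mathcal C$ is at least the number of sets $I'$ such that some point of $\mathcal C$ vanishes on $I'$ (compare [9]).

This follows by induction on $j$. Consider the projection of $\mathcal C$ that forgets the last coordinate, and the slice where that coordinate is zero. Every orthant met by the projection extends to an orthant met by $\mathcal C$. Every orthant met by the slice extends in both ways.

*Step 3: random signs.* Partition the rows into a bounded number of blocks of size at most $\rho m$, and fix a block $I_0$. By Step 1 and Markov's inequality, w.h.p. $I_0\cup I'$ is free for at least a quarter of the sets $I'\subseteq I_0^c$.

The law $\nu$ is symmetric. We may therefore multiply the rows by independent uniform signs $s_i$, which multiplies the coordinates of $\mathcal K$ by the same signs. Given $A$ and $s_{I_0}$, apply Step 2 to $\{v_{I_0^c}:v\in\mathcal K,\ v_{I_0}=s_{I_0}\}$. This set meets at least a quarter of the closed orthants. By concentration on the discrete cube, w.h.p. $s_{I_0^c}$ is within Hamming distance $m^{2/3}$ of the sign vector of such an orthant.

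Consequently, w.h.p. $\mathcal K$ contains a vector that equals $1$ on $I_0$ and has at most $m^{2/3}$ negative entries. Sum these vectors over the blocks to get $v^\circ$. Raise the $O(m^{2/3})$ entries of $v^\circ$ that are below $1$ to $1$. The result $v$ lies in $[1,M]^m$ for a constant $M$, and $\|v-v^\circ\|=o(\sqrt n)$.

In the dense case $\|A^\top v\|=o(n)$, as required. In the sparse case $v^\circ=Ax$ with $\|x\|\le C$. Since

$$\|(I-G_Y)^kA\|^2\le C_1n\max_{0\le t\le1}t(1-t)^{2k}\le C_1n/k,$$

a large $k$ suffices. ∎

The next proof replaces an iterative algorithm by a polynomial one. A related device is used for matrices with independent entries in [3].

**Lemma 10.** *Let $\eta$ and $p$ be as in Lemma 9. With probability at least $1-3\sqrt\eta-o(1)$, some $v\in\mathbb R^X$ satisfies*

$$v\ge\mathbf 1,\qquad\|v\|\le e^{o(n)},\qquad v^\top p(G_X)v\le\sqrt\eta\,n .$$

*Proof.* Let $\mathcal G$ be the event that $w$ is typical, the coupling succeeds, $m\le Cn$, and $\|G_Y\|\le1$. Write $G=G_Y$. On $\mathcal G$, the eigenvalues of $p(G)$ lie in $[0,1]$.

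*Step 1: an iteration for $Y$.* Starting from $v_0=\mathbf 1$, put

$$u_t=(I-p(G))v_{t-1},\qquad v_t=\psi(u_t)\qquad(t=1,\dots,T), \tag{8}$$

where $\psi$ acts on each coordinate. For $\psi(u)=\max\{1,u\}$, this is projected gradient descent. For every $v\ge\mathbf 1$, it satisfies the standard inequality [4, Lemma 2.3]

$$v_t^\top p(G)v_t-v^\top p(G)v\le\|v_{t-1}-v\|^2-\|v_t-v\|^2 .$$

Taking $v=v_{t-1}$ shows that the objective does not increase. Summing over $t$ with $v$ from Lemma 9 then gives $v_T^\top p(G)v_T\le2\eta n$ w.h.p., for a large constant $T$.

From now on, use $\psi(u)=1+\zeta\ln(1+e^{(u-1)/\zeta})$ with a small constant $\zeta>0$. This function is 1-Lipschitz and within $\zeta$ of $\max\{1,u\}$. So w.h.p. $v_T^\top p(G)v_T\le3\eta n$. On $\mathcal G$, all iterates have norm $O(\sqrt n)$.

*Step 2: the coordinates have light tails.* We show that

$$\Pr(\mathcal G,\ \|u_t\|_\infty>r)\le Cne^{-cr^2}. \tag{9}$$

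The iteration consists of a bounded number of multiplications by $G$, linear combinations, and applications of $\psi$. Replace the $j$th row $a_j$ of $A$ by zero, obtaining $A'$ and $G'$, and perform the same operations.

Each intermediate vector $u'$ of the new computation is independent of $a_j$. It has norm $O(\sqrt n)$ when $\|G'\|\le1$. Also $u'_j=O(1)$, because the $j$th row of $G'$ is zero. We have

$$C_1n\,(G-G')u'=(a_j\cdot A'^\top u')\,e_j+u'_j\,Aa_j .$$

By Lemma 6(2), $\Pr(\mathcal G,\ \|(G-G')u'\|>r)\le Ce^{-cr^2}$. By induction over the operations, the Euclidean distance between corresponding vectors of the two computations obeys a bound of the same form. So does the $j$th coordinate of $u_t$, which proves (9).

*Step 3: polynomial approximation.* Put $r_t=(\ln n)^{5^{T-t+1}}$. The function $\psi$ is analytic, with linear growth, in a strip around the real axis. By Bernstein's approximation theorem, there is a polynomial $Q_t$ of degree at most $d_t=\lceil Cr_t\ln n\rceil$ that is within $1/n$ of $\psi$ on $[-8r_t,8r_t]$. Outside that interval, Chebyshev's growth bound gives $|Q_t(u)|\le9r_t(|u|/4r_t)^{d_t}$. Hence the polynomial

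$$\psi_t(u)=Q_t(u)+1/n+(u/4r_t)^{2d_t}$$

is at least $1$ on all of $\mathbb R$, and is within $3/n$ of $\psi$ on $[-2r_t,2r_t]$.

For any family $Z$, run (8) with $G_Z$, using $\psi_t$ in step $t$. Call the output $v(Z)$, and put $F(Z)=v(Z)^\top p(G_Z)v(Z)/n$. We always have $v(Z)\ge\mathbf 1$ and $F(Z)\ge0$. The degree of $F$ is $(\ln n)^{O(1)}$. If $|Z|=O(n)$, then $\|v(Z)\|$ and $F(Z)$ are at most $\exp((\ln n)^{O(1)})$.

*Step 4: the expectation of $F$.* Work on $\mathcal G$. If $\|u_t\|_\infty\le r_t$ for all $t$, the polynomial iteration stays within Euclidean distance $O(n^{-1/2})$ of (8). By Step 1, this case contributes at most $3\eta+o(1)$ to $\mathbb E[F(Y)\mathbf 1_{\mathcal G}]$.

Otherwise, let $t$ be the first step with $\|u_t\|_\infty>r_t$. The input of $\psi_t$ still has norm $O(\sqrt n)$, so

$$F(Y)\le\exp\big(O(d_td_{t+1}\cdots d_T\ln n)\big)=\exp(o(r_t^2)).$$

By (9), this case contributes $o(1)$. Lemma 5, Lemma 8(1) and Markov's inequality now show that $v(X)$ has the required properties. ∎

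*Proof of Theorem 2(1).* By Theorem 1(1), we may assume $U\ge e^{\alpha n}$. Take $\kappa=1+\varepsilon$. Then $\tau\le1$, so we may take $L=1$. Write $A=A_X$. By Lemma 8, w.h.p. $\|Ax\|_1\ge c_2n$ for all unit $x\in V$, with a constant $c_2>0$.

For small $\eta$, Lemma 10 gives $v\ge\mathbf 1$ with $\|A^\top v\|\le c_2n/2$ and $\|v\|_1\le e^{o(n)}$. Suppose all entries of $Ax$ are at least $-r$, where $r\geq0$. Then

$$c_2n\le\sum_Sv_S|a_S\cdot x|\le v\cdot Ax+2r\|v\|_1\le c_2n/2+2r\|v\|_1 .$$

Hence (4) holds with $L=1$ and some $r\ge e^{-o(n)}$. Since $W\ge nU/3$ is exponentially large, (5) shows that the least core is $\{w/W\}$. Its value is $1-q/W$ as before. The failure probability is at most $3\sqrt\eta+o(1)$, and $\eta$ is arbitrarily small. ∎

*Proof of Theorem 2(2).* Use the reduction of Section 5.2 with $\kappa_1=1/(1+\varepsilon)\ge1/2$. It suffices to exclude (6). Since $\kappa\le1-\varepsilon/2$, the sparse case applies with $\varepsilon/2$ in place of $\varepsilon$.

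Suppose $u$ satisfies (6). Lemma 4 gives $\|u\|\le C_\theta/\sqrt n$. Take $v$ from Lemma 10 and put $v'=(I-G_X)^kv$. Then $\|v'\|\le\eta^{1/4}\sqrt n$, and $v-v'=A_Xx'$ for some $x'$ with $\|x'\|\le e^{o(n)}$. Therefore

$$1\le u\cdot v=u\cdot v'+(A_X^\top u)\cdot x'\le C_\theta\eta^{1/4}+o(1).$$

This is false for small $\eta$. Hence (6) has probability at most $3\sqrt\eta+o(1)$ for every small $\eta$. ∎

## 7 Conclusion

We located the transition to a proportional least core for independent uniform weights and a fixed relative quota. The critical number of players is

$$\log_2U+\tfrac32\log_2\log_2U+O(1)\quad(\theta=1/2),\qquad\frac{\ln U+2\ln\ln U}{H}+O(1)\quad(\theta\ne1/2).$$

The theorems are asymptotic, but they agree with the scale observed in [17]. For $\theta=1/2$, the value $U^*$ passes $20$ between $n=9$ and $n=10$.

Three questions remain open. One is the sharp constant for $\theta\ne1/2$. Another is the factor $n$ between our two distance bounds. The third is the corresponding threshold for vector weighted voting games.

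## Appendix A: Proof of Lemma 1

Surjectivity of random integer matrices is studied in [7, 12], and short integer preimages in [1]. Condition (R2) follows Odlyzko [13]. We give the arguments needed here.

The columns $b_1,b_2,\dots\in\{1\}\times\{0,1\}^k$ indexed by $T$ are independent. Number their coordinates $0,\dots,k$, and put $\mu=\min\{\theta,1-\theta\}$. We take $\delta_0$ small throughout.

Condition (R3) holds w.e.p. by the standard singular value bound for tall matrices with independent subgaussian entries [18, Theorem 4.6.1].

Over any field, a new column avoids a given proper subspace with probability at least $\mu$. So half of the columns already have rank $k+1$ w.e.p., uniformly in the field.

For (R2), expose this half. At most $2^{k+1}$ real linear forms take only the values $0,1$ on it. Suppose such a form has two nonzero coefficients among coordinates $1,\dots,k$. It takes at least three values as these two coordinates vary. Each further column therefore eliminates it with probability at least $\mu^2$, and a union bound eliminates all such forms. The remaining forms give only the vectors allowed in (R2).

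For (R1), put $r=\lceil n^{1/4}\rceil$ and $E_i=\{\sum_{l\le i}d_lb_l:d_l\in\{0,\dots,r-1\}\}$. Call $j\in\{1,\dots,k\}$ *settled* at time $i$ if some $te_j$ with $1\le t<r^2$ is an integer combination of $b_1,\dots,b_i$ with coefficients of absolute value at most $2r^2$.

Suppose $j$ is not settled. Consider two possible columns $b$ and $b+e_j$. We cannot have both $tb$ and $t'(b+e_j)$ in $E_i-E_i$ with $1\le t,t'<r$, since $tt'e_j$ would then settle $j$. So with conditional probability at least $\mu$, the $r$ translates $E_i+tb_{i+1}$ are disjoint and $|E_{i+1}|=r|E_i|$. As $|E_i|\le(nr)^{k+1}\le r^{5(k+1)}$, this happens at most $5(k+1)$ times. By a Chernoff bound, w.e.p. every $j$ becomes settled.

Put $Q=(r^2)!=\exp(O(\sqrt n\ln n))$. Each $Qe_j$ with $j\ge1$ is now an integer combination of the columns with coefficients at most $n^{O(1)}Q$. Subtracting from $Qb_1$ gives the same for $Qe_0$.

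W.e.p. the columns have full rank modulo every prime up to $r^2$, so they generate $(\mathbb Z/Q\mathbb Z)^{k+1}$. Thus each $e_j$ equals $\sum_ld_lb_l+Qy$ with $0\le d_l<Q$ and an integer vector $y$ with $\|y\|_\infty\le n+1$. Substituting the combinations above for $Qy$ gives coefficients at most $n^{O(1)}Q\le R$. ∎

## Appendix B: Proof of Lemma 6

Let $\langle\cdot\rangle$ denote the distance to the nearest integer. We first show that w.e.p.

$$\sum_i\langle s+tw_i\rangle^2\ge cn\min\{1,s^2+U^2t^2\}\qquad\text{for }|s|,|t|\le\tfrac12,\ \ U|t|\le e^{3\alpha n}, \tag{10}$$

with $c$ independent of $\alpha$.

The variance of $w_i/U$ is at least $1/16$. Hoeffding's inequality therefore gives the bounds on $W$ and $\|s\mathbf 1+tw\|$ stated in the lemma. The latter bound is (10) when $s^2+U^2t^2\le1/8$.

Elsewhere $\mathbb E\langle s+tw_1\rangle^2\ge c$. This is immediate if $|s|\ge2U|t|$, and otherwise it follows from $|\mathbb Ee^{2\pi\mathrm itw_1}|\le1-c\min\{1,U^2t^2\}$. Apply Hoeffding's inequality on a grid of small constant mesh in $(s,Ut)$. The grid has $O(e^{3\alpha n})$ points, so (10) follows for small $\alpha$.

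We call $w$ typical if these bounds hold. For statement 4, we also require the analogue of (10) for the last $\lfloor\rho n\rfloor$ coordinates. For typical $w$, the function $g$ vanishes at $h_\emptyset$ and $h_N$.

Put $\Phi(x)=\mathbb E_{P_\theta}\big[e^{x\cdot a_S}\mathbf 1[S\in\mathcal A]\,g(h_S)\big]$ and $\hat g(t)=\sum_hg(h)e^{-2\pi\mathrm it(h+f)}$. For $\theta\ne1/2$, Fourier inversion gives

$$\Phi(x)=\iint_{[-1/2,1/2]^2}\mathbb E_{P_\theta}\big[e^{(x+2\pi\mathrm iy)\cdot a}\big]\,e^{-2\pi\mathrm isz}\,\hat g(t)\,ds\,dt,\qquad y=s\mathbf 1+tw .$$

For $\theta=1/2$, set $s=0$ and omit the integral over $s$.

For real or purely imaginary $x$, the expectation in the integrand has modulus at most

$$\exp\Big(C_\theta\|x\|^2-c_\theta\sum_i\langle y_i\rangle^2\Big). \tag{11}$$

For real $x$, tilt the product measure and discard the at most $\|x\|^2$ coordinates with $|x_i|>1$. For imaginary $x$, use $\langle b+y_i\rangle^2\ge\langle y_i\rangle^2/2-b^2$.

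The range $U|t|>e^{3\alpha n}$ is empty if $U<e^{\alpha n}$. Otherwise, Poisson summation gives $|\hat g(t)|\le C/(\Lambda t)^2$, so the integral of $|\hat g|$ over this range is $O(e^{-\alpha n}/U)$. By (10) and (11), the whole region $s^2+U^2t^2>1$ thus contributes at most $e^{C_\theta\|x\|^2-cn}/U$. In the remaining region, the integrand is dominated by a Gaussian function of $(\sqrt n\,s,\sqrt n\,Ut)$.

When these scaled variables are bounded, we have $\|y\|_\infty=O(n^{-1/2})$ and $e^{-2\pi\mathrm isz}\hat g(t)\to1$. Moreover, for bounded $x\in V$,

$$\mathbb E_{P_\theta}e^{\mathrm i(x+2\pi y)\cdot a}=e^{-2\pi^2\sigma^2\|y\|^2}\,\mathbb E_{P_\theta}e^{\mathrm ix\cdot a}+o(1).$$

Indeed, $y$ has norm $o(1)$ on the $O(\sqrt n)$ coordinates with $|x_i|>n^{-1/4}$. On the other coordinates we expand the logarithm to second order. The cross term is $o(1)$ because $x\perp y$.

Dominated convergence now gives

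$$\Phi(0)\asymp\frac1{nU}\quad(\theta\ne1/2),\qquad\Phi(0)=(1+o(1))\frac{\sqrt{2/\pi}}{\|w\|}\quad(\theta=1/2),$$

together with the first claim of statement 3. Statement 1 follows from $\lambda=\tau\Phi(0)/P_\theta(S)$ for $S\in\mathcal A$. Statement 2 follows by integrating (11).

Statement 2 gives uniform integrability, and hence convergence of the first two moments in directions $x\in V$. The projection onto $V^\perp$ of each vector in the support of $\nu$ has norm $O(n^{-1/2})$. This completes statement 3.

For statement 4, condition on the first $\lceil(1-\rho)n\rceil$ coordinates and apply the same Fourier bound to the others. The conditional mean of $g(h_S)$ is at most $C/(U\sqrt n)\le C'\Phi(0)$. ∎

## Appendix C: Proof of Lemma 7

Statement 1 follows from Lemma 6(2) and (3), using nets of constant mesh on the unit spheres [18, Chapter 4]. For the other statements we use the net method of Litvak et al. [10].

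Call a unit vector *compressible* if it is within a small constant distance $b$ of a vector with at most $\sqrt n$ nonzero entries. Any set of compressible vectors has a $3b$-net of size $e^{o(n)}$.

If a unit vector $x$ is incompressible, its entries of absolute value at most $n^{-1/4}$ have norm at least $b$. For bounded $t$, this gives $|\mathbb E_{P_\theta}e^{\mathrm itx\cdot a}|\le e^{-cb^2t^2}$. By Esseen's concentration inequality, for each fixed $r>0$ and large $n$,

$$\sup_t\Pr(|x\cdot a-t|\le r)\le Cr/b. \tag{12}$$

This holds under $P_\theta$. By Lemma 6(3), it also holds under $\nu$ when $x\in V$.

*Statement 2.* First suppose that no row is deleted. By statement 1, only bounded $t$ matter. For a fixed unit $x\in V$ and fixed $t$, the Paley–Zygmund inequality gives $\Pr_\nu(|x\cdot a-t|\ge c)\ge c$. So $\|Ax-t\mathbf 1\|\ge c'\sqrt n$ w.e.p. For small $b$, the net above and a grid for $t$ extend this to all compressible $x\in V$, with a smaller constant.

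The pairs $(x,t)$ with incompressible $x\in V$ have an $r$-net of size $(C/r)^{n+1}$. Suppose $\|Ax-t\mathbf 1\|\le r\sqrt n$ for one such pair. At a nearby net point, all but $\varepsilon n/2$ entries of $Ax-t\mathbf 1$ are then $O(r)$. By (12), the total probability is at most

$$(C/r)^{n+1}\,2^m\,(Cr)^{(1+\varepsilon/2)n},$$

which is exponentially small for small $r$. Finally, use $\varepsilon/2$ in place of $\varepsilon$ and take a union bound over the deleted rows, with $\eta_0$ small.

*Statement 3.* Let $T$ consist of the first $\lceil(1-\varepsilon/4)n\rceil$ columns. By Lemma 6(4), replacing a row by a uniform row on $T$ costs at most a factor $C$ in probability. By Lemma 1 and a union bound, w.e.p. every set of at most $\sqrt n$ rows satisfies (R3) on $T$. Together with statement 1, this handles compressible $u$.

The incompressible unit vectors with at most $(1-\varepsilon)n$ nonzero entries have an $r$-net of size $2^m(C/r)^{(1-\varepsilon)n}$. If $\|A^\top u\|\le r\sqrt n$, then at a nearby net point at least $(1-\varepsilon/2)n$ entries of $A^\top u$ in $T$ are $O(r)$. For uniform rows, these entries are independent and satisfy (12). The total probability is therefore at most

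$$C^m\cdot2^m(C/r)^{(1-\varepsilon)n}\cdot2^n(Cr)^{(1-\varepsilon/2)n},$$

which is exponentially small for small $r$. ∎

## References

[1] D. Aggarwal and O. Regev, A note on discrete Gaussian combinations of lattice vectors, *Chicago J. Theoret. Comput. Sci.* (2016).

[2] K. Ball, Volumes of sections of cubes and related problems, in *Geometric Aspects of Functional Analysis*, Lecture Notes in Math. 1376 (1989).

[3] M. Bayati, M. Lelarge, and A. Montanari, Universality in polytope phase transitions and message passing algorithms, *Ann. Appl. Probab.* 25 (2015).

[4] A. Beck and M. Teboulle, A fast iterative shrinkage-thresholding algorithm for linear inverse problems, *SIAM J. Imaging Sci.* 2 (2009).

[5] C. Borgs, J. Chayes, and B. Pittel, Phase transition and finite-size scaling for the integer partitioning problem, *Random Structures Algorithms* 19 (2001).

[6] E. Elkind, L. A. Goldberg, P. W. Goldberg, and M. Wooldridge, On the computational complexity of weighted voting games, *Ann. Math. Artif. Intell.* 56 (2009).

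[7] S. Koplewitz, The corank of a rectangular random integer matrix, arXiv:1611.06441.

[8] S. Kurz, S. Napel, and A. Nohn, The nucleolus of large majority games, *Economics Letters* 123 (2014).

[9] J. Lawrence, Lopsided sets and orthant-intersection by convex sets, *Pacific J. Math.* 104 (1983).

[10] A. E. Litvak, A. Pajor, M. Rudelson, and N. Tomczak-Jaegermann, Smallest singular value of random matrices and geometry of random polytopes, *Adv. Math.* 195 (2005).

[11] M. Maschler, B. Peleg, and L. S. Shapley, Geometric properties of the kernel, nucleolus, and related solution concepts, *Math. Oper. Res.* 4 (1979).

[12] H. H. Nguyen and E. Paquette, Surjectivity of near square random matrices, arXiv:1802.00001.

[13] A. M. Odlyzko, On subspaces spanned by random selections of ±1 vectors, *J. Combin. Theory Ser. A* 47 (1988).

[14] K. Pashkovich, Computing the nucleolus of weighted voting games in pseudo-polynomial time, arXiv:1810.02670.

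[15] B. Peleg, On weights of constant-sum majority games, *SIAM J. Appl. Math.* 16 (1968).

[16] H. Rauhut and R. Ward, Interpolation via weighted $\ell_1$ minimization, *Appl. Comput. Harmon. Anal.* 40 (2016).

[17] M. Tanaka and T. Matsui, Pseudo polynomial size LP formulation for calculating the least core value of weighted voting games, arXiv:2101.11180.

[18] R. Vershynin, *High-Dimensional Probability*, Cambridge University Press, 2018.

[19] J. G. Wendel, A problem in geometric probability, *Math. Scand.* 11 (1962).
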